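\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Ex}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
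\newcommand{\proj}[1]{\ket{#1}\!\!\bra{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\TD}{TD}

\title{Distinguishing Low-Stabilizer-Complexity States from Haar-Random:\\ A Faster Algorithm and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether an $n$-qubit pure state is (i) Haar-random or (ii) of stabilizer fidelity at least $\frac1k$. Grewal, Iyer, Kretschmer, and Liang solved it with constant error using $O(k^{12})$ copies and $O(nk^{12})$ time. We give an algorithm that uses $O(k^2\log k)$ copies and $O(nk^4\log k)$ time, and a variant that uses $O(k^2)$ copies and $O(nk^8)$ time.

We also determine the sample complexity of the problem for $k\le 2^{n/5}$. With error $\delta$ it is $\Theta(k\log(k/\delta))$, and for every fixed $\delta\in(0,\frac12)$ it is $(2+o(1))\,k\log_2 k$. The optimal number of copies is attained in time $nk^{O(\log k)}$ for fixed $\delta$.
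\end{abstract}

\section{Introduction}

Stabilizer states can be learned from $O(n)$ copies \cite{Mon17} and tested with a constant number of copies \cite{GNW21}. Some of this structure is still visible in a state that has only a small overlap with a stabilizer state. The relevant parameter is the \emph{stabilizer fidelity}, the largest squared overlap with a stabilizer state. It is at least the reciprocal of the stabilizer extent, which governs the cost of classical simulation \cite{BBC19}.

Grewal, Iyer, Kretschmer, and Liang \cite{GIKL23} proved that states of stabilizer fidelity $1/\poly(n)$ cannot be pseudorandom in the sense of \cite{JLS18}. For $k\le\frac45 2^{n/12}$, their algorithm tells stabilizer fidelity at least $\frac1k$ from Haar-random with error $\delta$, using $O(k^{12}\log(1/\delta))$ copies and $O(nk^{12}\log(1/\delta))$ time. They also gave an $O(k^3)$-query algorithm for the stronger model in which a preparation unitary and its inverse are available. That algorithm only needs to reflect about the state, so density matrix exponentiation \cite{LMR14} converts it into one that uses $O(k^6)$ copies. This is the best $n$-independent bound that we know how to extract from earlier work.

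The statistic estimated in \cite{GIKL23} has since become the basis of tolerant stabilizer testing \cite{GIKL24,AD25,BvDH25,MT25}. The test has been extended to qudits \cite{ADIS24}, and Sinha and Lovitz \cite{SL26} recently used it as a black box against states of low stabilizer rank. One can instead use a learning algorithm, at the price of a dependence on $n$. Classical shadows \cite{HKP20} need $O(n^2k^2)$ copies and exponential time, stabilizer bootstrapping \cite{CGYZ25} needs $\poly(n)k^{O(\log k)}$ copies and time, and the improper learner of \cite{ADGG26} needs $\poly(n,k)$ copies and time.

Less is known about lower bounds. Subset phase states give $\Omega(\sqrt k)$ copies (see \cite{GLG24}), and planting a stabilizer state with weight $\frac1k$ in a random state easily gives $\Omega(k)$. Bittel and Leone \cite{BL25} bound the advantage of any $t$-copy test against a Clifford orbit in terms of stabilizer entropy, with a prefactor $2^{t^2/2}$ that restricts the bound to small $t$.

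Our first result lowers the exponent of $k$ from $12$ to $2$ in the number of copies, and from $12$ to $4$ in the running time.

\begin{theorem}[Informal version of Theorem~\ref{thm:fast}]\label{thm:fast-informal}
Let $2\le k\le 2^{n/5}$. States of stabilizer fidelity at least $\frac1k$ can be distinguished from Haar-random with error $\delta$ using $O(k^2\log k\log(1/\delta))$ copies and $O(nk^4\log k\log(1/\delta))$ time.
\end{theorem}

In Appendix~\ref{app:log} we remove the factor $\log k$ from the number of copies, still in polynomial time. Our second result identifies the number of copies that is necessary and sufficient, including the leading constant.

\begin{theorem}[Informal version of Theorem~\ref{thm:optimal}]\label{thm:optimal-informal}
Let $2\le k\le 2^{n/5}$. The sample complexity of the same task is $\Theta(k\log(k/\delta))$. For every fixed $\delta\in(0,\frac12)$ it is
\[
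2k\log_2k\pm O\big(k\sqrt{\log k}\big).
\]
The upper bounds are attained in time $nk^{O(\log k)}\log(1/\delta)$.
\end{theorem}

All of our upper bounds also hold for states of stabilizer extent at most $k$. Two limitations should be noted. Our algorithms measure many copies jointly, whereas the algorithm of \cite{GIKL23} handles two at a time. Also, we do not know whether the optimal number of copies can be reached in time $\poly(n,k)$.

\subsection{Main Ideas}

Bell difference sampling \cite{Mon17,GNW21} turns four copies of $\ket\psi$ into a random Pauli operator $W_x$. Call $W_x$ \emph{heavy} if $\abs{\braket{\psi|W_x|\psi}}=\Omega(1/k)$. A typical Haar-random state has no heavy operator besides the identity. Searching Bell difference samples for operators of large expectation is a step in the learners of \cite{GIKL24,CGYZ25}. We begin with a bound on how often this search succeeds at the scale $1/k$.

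\begin{lemma}[Informal version of Lemma~\ref{lem:heavy}]
If $\ket\psi$ has stabilizer fidelity at least $\frac1k$, then Bell difference sampling returns a heavy operator with probability $\Omega(k^{-4})$.
\end{lemma}

Checking one candidate takes about $k^2$ copies, so drawing and checking $k^4$ candidates would take about $k^6$. We reuse copies in both steps. All candidates are checked against the same $O(k^2\log k)$ copies, as in the quantum OR lemma \cite{HLM17} and its fast version \cite{BKL19}. All candidates are drawn from the same $O(k^2)$ copies, by choosing the four registers in superposition. The resulting acceptance operator $\Lambda$ is a quantum U-statistic \cite{GB10}, and amplitude amplification detects its eigenvalues of order $k^{-4}$ in $O(k^2)$ rounds.

The difficulty is that measurements on overlapping quadruples do not commute, and a large mean of $\Lambda$ might come from a tiny part of the input. We show that if the input had constant weight on small eigenvalues, then some state within distance $O(1/k)$ of $\ket\psi$ would rarely produce a heavy operator. That state would still have stabilizer fidelity $\Omega(1/k)$, contradicting the lemma.

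Theorem~\ref{thm:optimal-informal} follows an analogy with the planted clique problem \cite{AKS98}. Among $t$ copies of $\ket\psi$, about $t/k$ are, in superposition, copies of one stabilizer state. Gross, Nezami, and Walter \cite{GNW21} showed that $r$ copies of a stabilizer state are fixed by a group of order roughly $2^{r^2/2}$. Copies of a Haar-random state pass the test for this symmetry with probability roughly $2^{-r^2/2}$. There are $\binom tr$ subsets to try, so the symmetry becomes significant at $r\approx2\log_2t$, that is, at $t\approx 2k\log_2k$. For the matching lower bound, we condition on the number of planted copies, replace the conditioned state by the output of Werner's cloner \cite{Wer98}, and compute a second moment.

\section{Preliminaries}

Logarithms are in base $2$, $[t]\coloneqq\{1,\dots,t\}$, and $d\coloneqq2^n$. A \emph{register} consists of $n$ qubits. We write $\norm\cdot$ for the Euclidean or operator norm and $\TD$ for trace distance. Time is the number of one- and two-qubit gates; we do not assume quantum random access memory. Throughout, $n$ is at least a sufficiently large absolute constant and $2\le k\le2^{n/5}$.

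\subsection{Stabilizer States and Stabilizer Fidelity}

A Clifford circuit is built from Hadamard, phase, and CNOT gates. The set $\mathcal S_n$ of \emph{stabilizer states} is the orbit of $\ket{0^n}$ under Clifford circuits, up to global phase. The \emph{stabilizer fidelity} of $\ket\psi$ is $\max_{\ket\sigma\in\mathcal S_n}\abs{\braket{\sigma|\psi}}^2$.

\begin{definition}
A \emph{$k$-distinguisher with error $\delta$} is an algorithm that receives copies of an $n$-qubit pure state and has two properties. It accepts every state of stabilizer fidelity at least $\frac1k$ with probability at least $1-\delta$. It accepts a Haar-random state with probability at most $\delta$, over both the state and the measurements.
\end{definition}

Our lower bound uses the frame potential of the stabilizer states.

\begin{fact}[\cite{KG15}; see also \cite{GNW21}]\label{fact:frame}
For independent uniform $\ket\sigma,\ket{\sigma'}\in\mathcal S_n$ and every integer $h\ge1$,
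\[
\Ex\abs{\braket{\sigma|\sigma'}}^{2h}=\frac1d\prod_{i=0}^{h-2}\frac{2^i+1}{2^i+d}\le\frac{2^{h(h-1)/2}}{d^h}.
\]
\end{fact}

\subsection{Boolean Fourier Analysis}

For $f:\F_2^n\to\mathbb R$, let $\wh f(b)\coloneqq\Ex_v[f(v)(-1)^{b\cdot v}]$, with $v$ uniform. We need two standard identities \cite{OD14}:
\begin{equation}\label{eq:fourier}
\Ex_v[f(v)^2]=\sum_b\wh f(b)^2,\qquad \Ex_{v,w}[f(v)f(w)f(v+w)]=\sum_b\wh f(b)^3.
\end{equation}

\subsection{Weyl Operators and Bell Difference Sampling}

For $x=(v,w)\in\F_2^{2n}$, the \emph{Weyl operator} $W_x\coloneqq\bigotimes_{j=1}^n i^{v_jw_j}X^{v_j}Z^{w_j}$ is Hermitian and unitary. The product $W_xW_y$ equals $W_{x+y}$ up to a phase. Define $[x,y]\in\F_2$ by $W_xW_y=(-1)^{[x,y]}W_yW_x$. For a pure state $\ket\psi$, let
\[
a_\psi(x)\coloneqq\braket{\psi|W_x|\psi},\qquad p_\psi(x)\coloneqq 2^{-n}a_\psi(x)^2,\qquad q_\psi(x)\coloneqq\sum_yp_\psi(y)p_\psi(x+y).
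\]
Both $p_\psi$ and $q_\psi$ are probability distributions. Following \cite{GIKL23}, we call $q_\psi$ the \emph{Weyl distribution}. \emph{Bell difference sampling} measures two pairs of registers in the Bell basis and reveals the sum $x\in\F_2^{2n}$ of the two outcomes. This sum can be computed coherently with $O(n)$ gates.

\begin{fact}[{\cite[Section 3]{GNW21}}]\label{fact:bell}
Bell difference sampling is the projective measurement with projectors $\Pi_x=4^{-n}\sum_y(-1)^{[x,y]}W_y^{\otimes4}$, and $\norm{\Pi_x\ket\psi^{\otimes4}}^2=q_\psi(x)$. In particular, $\Pi_x$ commutes with all permutations of the four registers.
\end{fact}

\subsection{The Haar Measure}

Write $d^{(s)}\coloneqq d(d+1)\cdots(d+s-1)$ and $(t)_s\coloneqq t(t-1)\cdots(t-s+1)$. The Haar average of $\proj\psi^{\otimes s}$ is the maximally mixed state on the symmetric subspace, whose dimension is $d^{(s)}/s!$ (see \cite{Har13}). Equivalently, for all vectors $\ket{\alpha_\ell},\ket{\beta_\ell}$,
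\begin{equation}\label{eq:haar}
\Ex_\psi\prod_{\ell=1}^s\braket{\psi|\alpha_\ell}\braket{\beta_\ell|\psi}=\frac1{d^{(s)}}\sum_{\pi\in S_s}\prod_{\ell=1}^s\braket{\beta_\ell|\alpha_{\pi(\ell)}}.
\end{equation}
L\'evy's lemma, in the form quoted in \cite{GIKL23}, says that an $L$-Lipschitz function of a Haar-random state deviates from its mean by $\eps$ or more with probability at most $2\exp(-d\eps^2/(9\pi^3L^2))$. For $x\ne0$, the function $a_\psi(x)$ of $\ket\psi$ is $2$-Lipschitz and has mean zero. Hence
\begin{equation}\label{eq:flat}
\Pr_\psi\big[\exists x\ne0:\abs{a_\psi(x)}\ge\eps\big]\le2^{2n+1}\exp\Big(-\frac{d\eps^2}{36\pi^3}\Big).
\end{equation}

\subsection{Amplification}

Repeated runs of a distinguisher see the same Haar-random state, so error reduction needs a short argument.

\begin{lemma}\label{lem:majority}
Suppose a $k$-distinguisher uses $t$ copies and has error $\eps\le\frac1{16}$. For odd $R$, the majority of $R$ runs has error at most $(8\eps)^{R/2}+2\exp(-d\eps^2/(9\pi^3t))$.
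\end{lemma}
\begin{proof}
The trace distance between $\ket\psi^{\otimes t}$ and $\ket\phi^{\otimes t}$ is $(1-\abs{\braket{\psi|\phi}}^{2t})^{1/2}\le\sqrt t\,\norm{\ket\psi-\ket\phi}$. So the acceptance probability is $\sqrt t$-Lipschitz, and the second term bounds the Haar measure of the states accepted with probability above $2\eps$. When each run errs with probability at most $2\eps$, the majority errs with probability at most $2^R(2\eps)^{R/2}$.
\end{proof}

A \emph{verifier} is a unitary circuit on an input and some ancillas set to zero, followed by a measurement of one output qubit. Its \emph{acceptance operator} is the operator $\Lambda$ for which input $\ket\Psi$ is accepted with probability $\braket{\Psi|\Lambda|\Psi}$. Let $E_{<\lambda}(\Lambda)$ project onto the eigenspaces of $\Lambda$ with eigenvalue below $\lambda$. The next lemma combines the amplification of Marriott and Watrous \cite{MW05} with fixed-point search \cite{YLC14}.

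\begin{lemma}\label{lem:threshold}
Suppose a verifier has $G$ gates and acceptance operator $\Lambda$, and let $\lambda,\eps\in(0,\frac12]$. For some $L=O(\log(1/\eps)/\sqrt\lambda)$, there is a circuit with $O(GL)$ gates such that, on a single copy of any input $\ket\Psi$,
\[
\Pr[\mathrm{reject}]\le\eps+\norm{E_{<\lambda}(\Lambda)\ket\Psi}^2,\qquad \Pr[\mathrm{accept}]\le L^2\braket{\Psi|\Lambda|\Psi}.
\]
\end{lemma}
\begin{proof}
Yoder, Low, and Chuang \cite{YLC14} give, for an odd $L$ of the stated size, an explicit sequence of $L-1$ phase shifts about the initial state and the target subspace. It changes a success probability $y$ into
\[
f(y)=1-\eps\,T_L\big(T_{1/L}(\eps^{-1/2})\sqrt{1-y}\big)^2,
\]
where $T_L$ is the Chebyshev polynomial, and $f(y)\ge1-\eps$ for $y\in[\lambda,1]$. The polynomial $f$ has degree $L$, maps $[0,1]$ into $[0,1]$, and vanishes at $0$. The Markov brothers' inequality therefore gives $f(y)\le L^2y$.

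Let $P_0$ project onto zero ancillas, and let $P_1$ be the accepting projector conjugated by the verifier's unitary. As $\ket w$ ranges over an orthonormal eigenbasis of $\Lambda$, the spaces $\mathrm{span}\{\ket{w,0},P_1\ket{w,0}\}$ are mutually orthogonal and invariant under $P_0$ and $P_1$. On each of them, $P_0$ is the projector onto $\ket{w,0}$. Running the sequence with phase shifts about $P_0$ and $P_1$, and then measuring $P_1$, thus has acceptance operator $f(\Lambda)$. Each phase shift costs $O(G)$ gates.
\end{proof}

\section{A Spectral Certificate of Low Stabilizer Complexity}\label{sec:certificate}

Let $t$ be the smallest power of two that is at least $10^4k^2$, and let $m\coloneqq\lceil Ck^2\log k\rceil$ for a large constant $C$. We arrange $4t+m$ registers into four \emph{pools} of $t$ registers and a \emph{reference block} of $m$ registers. The input is $\ket\Psi\coloneqq\ket\psi^{\otimes(4t+m)}$.

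Consider measuring $W_x$ on each register of the reference block. Let $V_x$ be the projector for the event that the $m$ outcomes have an average of absolute value at least $\frac1{16k}$. For $\mathbf i\in[t]^4$, let $\Pi_x^{\mathbf i}$ be $\Pi_x$ acting on register $i_1$ of the first pool, register $i_2$ of the second, and so on. Define
\[
M_{\mathbf i}\coloneqq\sum_x\Pi_x^{\mathbf i}\otimes V_x,\qquad \Lambda\coloneqq\frac1{t^4}\sum_{\mathbf i\in[t]^4}M_{\mathbf i},\qquad\lambda\coloneqq\frac1{10^4k^4}.
\]
Each $M_{\mathbf i}$ is a projector. The following lemma shows that the spectrum of $\Lambda$ separates the two cases.

\begin{lemma}\label{lem:certificate}
Fix $\kappa>0$, and let $C$ and $n$ be sufficiently large in terms of $\kappa$. If $\ket\psi$ has stabilizer fidelity at least $\frac1k$, then
\[
\norm{E_{<\lambda}(\Lambda)\ket\Psi}^2\le\frac1{36}.
\]
If $\ket\psi$ is Haar-random, then $\Ex_\psi\braket{\Psi|\Lambda|\Psi}\le\kappa\lambda$.
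\end{lemma}

\subsection{Heavy Operators Under the Weyl Distribution}

\begin{lemma}\label{lem:heavy}
If $\ket\psi$ has stabilizer fidelity at least $F$, then
\[
\Pr_{x\sim q_\psi}\Big[\abs{a_\psi(x)}\ge\frac F4\Big]\ge\frac{F^4}{30}.
\]
\end{lemma}
\begin{proof}
Conjugation by a Clifford circuit permutes the Weyl operators, up to signs, by a linear bijection of $\F_2^{2n}$. This leaves the probability unchanged, so we may assume $\abs{\braket{0^n|\psi}}^2\ge F$. Let $f(v)\coloneqq\braket{\psi|Z^v|\psi}$ for $v\in\F_2^n$. Then $\wh f(b)=\abs{\braket{b|\psi}}^2\ge0$ for all $b$, and $\wh f(0)\ge F$.

Write $f=g+s$, where $g(v)=f(v)$ if $\abs{f(v)}\ge F/4$ and $g(v)=0$ otherwise. Since $\abs{s}\le F/4$ everywhere,
\[
\sum_b\abs{\wh s(b)}^3\le\Big(\sum_b\wh s(b)^2\Big)^{3/2}\le\Big(\frac F4\Big)^3.
\]
Also $\wh g(0)\ge3F/4$, and $\wh g(b)\ge-\abs{\wh s(b)}$ for all $b$. By \eqref{eq:fourier},
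\begin{equation}\label{eq:triples}
\Ex_{v,w}[g(v)g(w)g(v+w)]=\sum_b\wh g(b)^3\ge\Big(\frac{3F}4\Big)^3-\Big(\frac F4\Big)^3=\frac{13}{32}F^3.
\end{equation}

Let $\chi(v,w)$ be the indicator that $g$ is nonzero at all of $v$, $w$, and $v+w$. Any numbers $\alpha\ge\beta\ge\gamma\ge F/4$ satisfy
\[
\alpha^2\beta^2+\alpha^2\gamma^2+\beta^2\gamma^2\ge\alpha^2\beta^2\ge\frac F4\,\alpha\beta\gamma.
\]
The distribution of $(v,w,v+w)$ is invariant under permuting its three entries. Therefore
\[
3\Ex_{v,w}[f(v)^2f(w)^2\chi(v,w)]\ge\frac F4\Ex_{v,w}\abs{g(v)g(w)g(v+w)}\ge\frac{13}{128}F^4,
\]
by \eqref{eq:triples}. A sample from $q_\psi$ is the sum of two independent samples from $p_\psi$. Keeping only samples of the form $(0,v)$ and $(0,w)$, the probability in the lemma is at least
\[
\sum_{v,w}p_\psi(0,v)p_\psi(0,w)\chi(v,w)=\Ex_{v,w}[f(v)^2f(w)^2\chi(v,w)]\ge\frac{13}{384}F^4\ge\frac{F^4}{30}.\qedhere
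\]
\end{proof}

The bound survives a perturbation of the state that is being sampled.

\begin{corollary}\label{cor:robust}
Let $\ket\psi$ have stabilizer fidelity at least $\frac1k$. Put $\mathcal H\coloneqq\{x:\abs{a_\psi(x)}\ge\frac1{8k}\}$ and $\Pi_{\mathcal H}\coloneqq\sum_{x\in\mathcal H}\Pi_x$. Every state $\ket{\psi'}$ within trace distance $\frac1{32k}$ of $\ket\psi$ satisfies
\[
\norm{\Pi_{\mathcal H}\ket{\psi'}^{\otimes4}}\ge\frac1{10k^2}.
\]
\end{corollary}
\begin{proof}
The state $\ket{\psi'}$ has stabilizer fidelity at least $\frac3{4k}$, and $\abs{a_{\psi'}(x)-a_\psi(x)}\le\frac1{16k}$ for all $x$. So $\mathcal H$ contains every $x$ with $\abs{a_{\psi'}(x)}\ge\frac3{16k}$. Lemma~\ref{lem:heavy} gives $q_{\psi'}(\mathcal H)\ge\frac1{30}(\frac3{4k})^4\ge\frac1{100k^4}$. Now apply Fact~\ref{fact:bell}.
\end{proof}

\subsection{Low-Stabilizer-Complexity States}

Let $K$ be the linear map that applies $\bra\psi$ to every register except the first register of each pool. It maps $4t+m$ registers to four and has norm $1$. Call a vector \emph{pool-symmetric} if it is fixed by permutations within each pool and by permutations of the four pools. We show that $K$ sends such a vector close to a fourth tensor power.

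\begin{claim}\label{claim:contract}
Let $\ket v$ be pool-symmetric, with $\braket{\Psi|v}=1$ and $\norm{\ket v}\le6$. There is a vector $\ket\phi$ orthogonal to $\ket\psi$ such that
\[
\norm{\ket\phi}\le\frac3{\sqrt t}\qquad\text{and}\qquad\big\lVert K\ket v-(\ket\psi+\ket\phi)^{\otimes4}\big\rVert\le\frac{33}t.
\]
\end{claim}
\begin{proof}
Decompose $K\ket v=\sum_{J\subseteq[4]}\ket{u_J}$, where $\ket{u_J}$ is obtained by applying $I-\proj\psi$ at the positions in $J$ and $\proj\psi$ at the other positions. Similarly, for a set $B$ of input registers, let $Q_B$ apply $I-\proj\psi$ on each register of $B$ and $\proj\psi$ on all others. The projectors $Q_B$ are mutually orthogonal.

If $B$ consists of the first registers of the pools in $J$, then $\norm{Q_B\ket v}=\norm{\ket{u_J}}$. By symmetry, the same holds for all $t^{\abs J}$ ways of choosing one register from each pool in $J$. Hence
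\begin{equation}\label{eq:levels}
\sum_{J\subseteq[4]}t^{\abs J}\norm{\ket{u_J}}^2\le\norm{\ket v}^2\le36.
\end{equation}

Since $\braket{\Psi|v}=1$, we have $\ket{u_\emptyset}=\ket\psi^{\otimes4}$. Each $\ket{u_{\{j\}}}$ has a vector $\ket\phi\perp\ket\psi$ at position $j$ and $\ket\psi$ elsewhere. The vector $\ket\phi$ does not depend on $j$, because the pools can be permuted. By \eqref{eq:levels}, $\norm{\ket\phi}^2\le9/t$, and the terms with $\abs J\ge2$ sum to a vector of norm at most $6/t$.

The expansion of $(\ket\psi+\ket\phi)^{\otimes4}$ has the same terms for $\abs J\le1$. Its other terms sum to a vector of squared norm $6\norm{\ket\phi}^4+4\norm{\ket\phi}^6+\norm{\ket\phi}^8\le9\norm{\ket\phi}^4\le(27/t)^2$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of first part of Lemma~\ref{lem:certificate}]
Write $E=E_{<\lambda}(\Lambda)$, and suppose that $\norm{E\ket\Psi}^2>\frac1{36}$. Set $\ket v\coloneqq E\ket\Psi/\norm{E\ket\Psi}^2$. Then $\braket{\Psi|v}=1$, $\norm{\ket v}\le6$, and $\braket{v|\Lambda|v}\le36\lambda$. The operator $\Lambda$ commutes with permutations within pools by construction, and with permutations of the pools by Fact~\ref{fact:bell}. So $\ket v$ is pool-symmetric. We derive incompatible bounds on $\norm{\Pi_{\mathcal H}K\ket v}$.

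Take $\ket\phi$ from Claim~\ref{claim:contract}. The vector $\ket\psi+\ket\phi$ has norm at least $1$, and its normalization is within trace distance $\norm{\ket\phi}\le\frac3{100k}\le\frac1{32k}$ of $\ket\psi$. By Corollary~\ref{cor:robust},
\begin{equation}\label{eq:large}
\norm{\Pi_{\mathcal H}K\ket v}\ge\frac1{10k^2}-\frac{33}t\ge\frac{0.096}{k^2}.
\end{equation}

For the other direction, let $M\coloneqq M_{(1,1,1,1)}$, and let $\Pi_x$ act on the first registers of the pools. By symmetry, $\norm{M\ket v}^2=\braket{v|\Lambda|v}\le36\lambda$. We have
\[
\Pi_{\mathcal H}K\ket v=K\Pi_{\mathcal H}M\ket v+\sum_{x\in\mathcal H}K\big(\Pi_x\otimes(I-V_x)\big)\ket v.
\]
The first term has norm at most $6\sqrt\lambda=0.06/k^2$. For $x\in\mathcal H$, Hoeffding's inequality gives
\[
\norm{(I-V_x)\ket\psi^{\otimes m}}^2\le\exp\Big(-\frac m{512k^2}\Big)\le\frac1{10^6k^4}
\]
once $C$ is large. Since $K$ applies $\bra\psi^{\otimes m}$ to the reference block, the summand indexed by $x$ has norm at most $10^{-3}k^{-2}\norm{\Pi_x\ket v}$. It lies in the range of $\Pi_x$, so the summands are orthogonal, and their sum has norm at most $10^{-3}k^{-2}\norm{\ket v}\le0.006/k^2$. Thus $\norm{\Pi_{\mathcal H}K\ket v}\le0.066/k^2$, contradicting \eqref{eq:large}.
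\end{proof}

\subsection{Haar-Random States}

\begin{proof}[Proof of second part of Lemma~\ref{lem:certificate}]
For every state,
\[
\braket{\Psi|\Lambda|\Psi}=\sum_xq_\psi(x)\norm{V_x\ket\psi^{\otimes m}}^2,\qquad q_\psi(0)=\sum_yp_\psi(y)^2\le2^{-n}.
\]
Since $d/k^2\ge2^{3n/5}$, \eqref{eq:flat} shows that $\abs{a_\psi(x)}\le\frac1{32k}$ for all $x\ne0$, except with probability $2^{-n}$. On this event, Hoeffding's inequality bounds $\norm{V_x\ket\psi^{\otimes m}}^2$ by $2\exp(-m/(2048k^2))$ for all $x\neq0$. Therefore
\[
\Ex_\psi\braket{\Psi|\Lambda|\Psi}\le2^{1-n}+2\exp\Big(-\frac{C\log k}{2048}\Big).
\]
The first term is at most $2^{1-n/5}k^{-4}$. As $k\ge2$, both terms are at most $\kappa\lambda/2$ when $n$ and $C$ are large.
\end{proof}

\section{Algorithm and Sample Complexity Analysis}

The algorithm builds a verifier for $\Lambda$ and amplifies it. Every round of amplification acts on the same copies.

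\medskip
\begin{algorithm}[H]
\caption{Searching for a Heavy Weyl Operator}\label{alg:fast}
\DontPrintSemicolon
\KwInput{$4t+m$ copies of $\ket\psi$, arranged as in Section~\ref{sec:certificate}}
\KwPromise{Either $\ket\psi$ has stabilizer fidelity at least $\frac1k$, or it is Haar-random}
\KwOutput{Accept in the first case and reject in the second}
Define a verifier that performs the next three steps unitarily.\;
\quad Prepare a uniform superposition over $\mathbf i\in[t]^4$.\;
\quad Compute the Bell difference $x$ of the four registers selected by $\mathbf i$.\;
\quad Record the eigenvalue of $W_x$ on each reference register. Set the output qubit to $1$ if their average has absolute value at least $\frac1{16k}$.\;
Run the circuit of Lemma~\ref{lem:threshold} for this verifier, with $\lambda=10^{-4}k^{-4}$ and $\eps=\frac1{36}$.\;
\end{algorithm}
\medskip

\begin{theorem}\label{thm:fast}
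Let $n$ be sufficiently large, $2\le k\le2^{n/5}$, and $2^{-2^{n/2}}\le\delta\le\frac13$. There is a $k$-distinguisher with error $\delta$ that uses $O(k^2\log k\log(1/\delta))$ copies and $O(nk^4\log k\log(1/\delta))$ time.
\end{theorem}

Some lower limit on $\delta$ is unavoidable, because the states of stabilizer fidelity at least $\frac1k$ have positive Haar measure.

\begin{proof}
After its preparation, the register holding $\mathbf i$ is used only as a control. For fixed $\mathbf i$ the acceptance operator is $M_{\mathbf i}$, so the verifier has acceptance operator $\Lambda$.

In Lemma~\ref{lem:threshold} we have $L^2\le c/\lambda$ for an absolute constant $c$. Apply Lemma~\ref{lem:certificate} with $\kappa=\frac1{16c}$. A state of stabilizer fidelity at least $\frac1k$ is rejected with probability at most $\frac1{36}+\frac1{36}<\frac1{16}$. A Haar-random state is accepted with probability at most $L^2\kappa\lambda\le\frac1{16}$.

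We next count gates, using $\log t,\log m=O(n)$. To fetch the selected register of a pool, go through its $t$ positions, compare each with the index, and conditionally swap that register into a workspace. This takes $O(nt)$ gates. Computing $x$ takes $O(n)$ gates. A Hadamard test of $W_x$, controlled on the bits of $x$, takes $O(n)$ gates per reference register. Summing the outcomes and comparing with the threshold takes $O(m\log m)$ gates. So the verifier has $O(nk^2\log k)$ gates. Since $L=O(k^2)$, Algorithm~\ref{alg:fast} takes $O(nk^4\log k)$ time and uses $4t+m=O(k^2\log k)$ copies.

Finally, take the majority of $O(\log(1/\delta))$ runs, so that the first term in Lemma~\ref{lem:majority} is at most $\delta/2$. The second term is $2\exp(-\Omega(2^{3n/5}/n))\le\delta/2$.
\end{proof}

\section{The Optimal Sample Complexity}

Let $N(n,k,\delta)$ be the least number of copies used by a $k$-distinguisher with error $\delta$, with no restriction on its measurements or running time.

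\begin{theorem}\label{thm:optimal}
Let $n$ be sufficiently large and $2\le k\le2^{n/5}$.
\begin{enumerate}
\item[(a)] For every fixed $\delta\in(0,\frac12)$, as $k\to\infty$ and uniformly in $n$,
\[
N(n,k,\delta)=2k\log k\pm O_\delta\big(k\sqrt{\log k}\big).
\]
\item[(b)] For $2^{-2^{n/2}}\le\delta\le\frac13$, we have $N(n,k,\delta)=\Theta(k\log(k/\delta))$, with absolute constants.
\end{enumerate}
Both upper bounds are attained in time $nk^{O(\log k)}\log(1/\delta)$.
\end{theorem}

In this section $t$ denotes the total number of copies. Given a state $\ket\sigma$ and an integer $r$, define the operator on $t$ registers
\[
B_{\sigma,r}\coloneqq\sum_{A\subseteq[t],\ \abs A=r}\proj\sigma^{\otimes A},
\]
where each summand acts as the identity outside $A$. On the subspace where exactly $s$ registers hold $\ket\sigma$ and the others are orthogonal to it, $B_{\sigma,r}$ acts as the scalar $\binom sr$.

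\subsection{The Upper Bound}

The \emph{stochastic orthogonal group} $O_r$ consists of the matrices $g\in\mathrm{GL}_r(\F_2)$ that preserve the Hamming weight $\abs x$ modulo $4$. Label the basis states of $r$ registers by matrices $Y\in\F_2^{r\times n}$, and let $R(g)\ket Y\coloneqq\ket{gY}$. Then
\[
P\coloneqq\frac1{\abs{O_r}}\sum_{g\in O_r}R(g)
\]
is an orthogonal projector. The first assertion below is due to Gross, Nezami, and Walter \cite{GNW21}; we include its short proof.

\begin{lemma}\label{lem:group}
Every $\ket\sigma\in\mathcal S_n$ satisfies $P\ket\sigma^{\otimes r}=\ket\sigma^{\otimes r}$. If $n\ge2r+1$, then $\tr P\le8\cdot2^{-r(r-3)/2}\,d^r$.
\end{lemma}
\begin{proof}
The unitary $R(g)$ fixes $\ket{0^n}^{\otimes r}$, so it suffices to show that it commutes with each Clifford generator applied to all $r$ registers. The CNOT gates add one column of $Y$ to another, which commutes with $Y\mapsto gY$. The phase gates multiply by $i^{\abs x}$, where $x$ is a column of $Y$, and $g$ preserves this factor. The Hadamard gates act on a column with matrix entries $2^{-r/2}(-1)^{x\cdot y}$. These are preserved because $2(x\cdot y)\equiv\abs x+\abs y-\abs{x+y}\pmod4$.

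For any $g\in\mathrm{GL}_r(\F_2)$, computing over the integers gives $\abs{gx}\equiv\sum_i(\sum_jg_{ij}x_j)^2\pmod4$. This has the form $\sum_j\alpha_jx_j+2\sum_{j<\ell}\beta_{j\ell}x_jx_\ell$ with $\alpha_j\in\mathbb Z_4$ and $\beta_{j\ell}\in\{0,1\}$. So the weight function modulo $4$ has an orbit of size at most $4^r2^{r(r-1)/2}$. Its stabilizer is $O_r$, and $\abs{\mathrm{GL}_r(\F_2)}\ge2^{r^2}/4$. Hence $\abs{O_r}\ge2^{r(r-3)/2}/4$.

Counting fixed basis states gives $\tr R(g)=d^r2^{-n\rank(g-I)}$. At most $2^{2rj}$ binary $r\times r$ matrices have rank $j$. Therefore
\[
\tr P\le\frac{d^r}{\abs{O_r}}\sum_{j\ge0}2^{(2r-n)j}\le\frac{2d^r}{\abs{O_r}}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let $t$ be at least a sufficiently large constant, let $r\coloneqq\lceil2\log t\rceil+5$, and suppose $n\ge2r+1$. There is a $k$-distinguisher that uses $t$ copies and $n2^{O(\log^2t)}$ time, and has error at most
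\[
2\Pr[\Bin(t,1/k)<r]+O\big(t^{-1}\log^2t\big).
\]
\end{proposition}
\begin{proof}
Let $\mu\coloneqq\binom tr^{-1}$ and $\Gamma\coloneqq\mu\sum_{\abs A=r}P_A$, where $P_A$ is $P$ acting on the registers in $A$. A verifier for $\Gamma$ prepares uniform superpositions over $A$ and over $g\in O_r$, applies $R(g)$ to the registers in $A$, and accepts if the register holding $g$ is still in the uniform superposition. There are $2^{O(r^2)}$ pairs $(A,g)$, so enumerating them gives a verifier with $n2^{O(r^2)}$ gates. Apply Lemma~\ref{lem:threshold} with threshold $\mu/t$ and $\eps=1/t$. Then $L^2=O(t\log^2t/\mu)$, which gives the stated time.

For a Haar-random state, Lemma~\ref{lem:group} gives
\[
\frac1\mu\Ex_\psi\braket{\psi^{\otimes t}|\Gamma|\psi^{\otimes t}}\le\binom tr\frac{r!\,\tr P}{d^r}\le8\big(t\,2^{-(r-3)/2}\big)^r\le8\cdot2^{-r}\le\frac1{4t^2}.
\]
So the acceptance probability is $O(t^{-1}\log^2t)$.

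Now suppose $\abs{\braket{\sigma|\psi}}^2\ge\frac1k$ for some $\ket\sigma\in\mathcal S_n$. Let $Q$ project onto the subspace where at least $r$ registers hold $\ket\sigma$. Then
\[
\norm{(I-Q)\ket\psi^{\otimes t}}^2\le\beta\coloneqq\Pr[\Bin(t,1/k)<r].
\]
By Lemma~\ref{lem:group}, $P_A\succeq\proj\sigma^{\otimes A}$, so $\Gamma\succeq\mu B_{\sigma,r}\succeq\mu Q$. With $E\coloneqq E_{<\mu/t}(\Gamma)$, we obtain
\[
\norm{EQ}^2=\norm{EQE}\le\norm{E\Gamma E}/\mu\le1/t.
\]
Thus $\norm{E\ket\psi^{\otimes t}}\le t^{-1/2}+\sqrt\beta$, and the rejection probability is at most $3/t+2\beta$.
\end{proof}

\subsection{The Lower Bound}

Choose $\ket\sigma\in\mathcal S_n$ uniformly, choose a Haar-random unit vector $\ket\phi$ orthogonal to it, and set
\[
\ket\psi\coloneqq\sqrt{1/k}\,\ket\sigma+\sqrt{1-1/k}\,\ket\phi.
\]
Every such state has stabilizer fidelity at least $\frac1k$. Let $\rho$ be the average of $\proj\psi^{\otimes t}$ over this ensemble. Let $\tau$ be the corresponding Haar average, which is maximally mixed on the symmetric subspace of dimension $D\coloneqq\binom{d+t-1}t$.

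Let $\nu_{\sigma,r}$ be the maximally mixed state on the symmetric vectors in which exactly $r$ registers hold $\ket\sigma$. This space is a copy of the symmetric subspace of $(\ket\sigma^\perp)^{\otimes(t-r)}$, so it has dimension $\binom{d+t-r-2}{t-r}$. Averaging over the phase of $\ket\phi$ removes the coherences between different $r$. Averaging over $\ket\phi$ makes each block maximally mixed. Hence
\begin{equation}\label{eq:mixture}
\rho=\sum_{r=0}^t\Pr[\Bin(t,1/k)=r]\,\Ex_\sigma\nu_{\sigma,r}.
\end{equation}

Put $\gamma_s\coloneqq(t)_s/d^{(s)}$. By \eqref{eq:haar}, $\tr(\tau B_{\sigma,r})=\gamma_r$. Since $B_{\sigma,r}$ is positive and commutes with $\tau$,
\[
\omega_{\sigma,r}\coloneqq\tau B_{\sigma,r}/\gamma_r
\]
is a state. It is the output of Werner's cloner \cite{Wer98} on $\ket\sigma^{\otimes r}$, although we only use the formula.

\begin{claim}\label{claim:clone}
$\TD(\nu_{\sigma,r},\omega_{\sigma,r})\le t(r+1)/d$.
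\end{claim}
\begin{proof}
The state $\omega_{\sigma,r}$ is a mixture of the states $\nu_{\sigma,s}$ with $s\ge r$. As $D\gamma_r=\binom{d+t-1}{t-r}$, the weight of $s=r$ is
\[
\binom{d+t-r-2}{t-r}\Big/\binom{d+t-1}{t-r}=\prod_{i=1}^{t-r}\Big(1-\frac{r+1}{d+r-1+i}\Big)\ge1-\frac{t(r+1)}d.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:second}
Let $2r\le t$, and let $\ket\sigma,\ket{\sigma'}$ be states with $\abs{\braket{\sigma|\sigma'}}^2=\theta$. Then
\[
D\tr(\omega_{\sigma,r}\,\omega_{\sigma',r})\le\sum_{h=0}^r\binom rh^2\Big(\frac{d+t}{t-r}\Big)^h\theta^h.
\]
\end{lemma}
\begin{proof}
Since $D\tau^2=\tau$, the left side is $\tr(\tau B_{\sigma,r}B_{\sigma',r})/\gamma_r^2$. Expand the trace as a sum over pairs $(A,A')$ of $r$-subsets. There are $(t)_{2r-j}/(j!\,(r-j)!^2)$ pairs with $\abs{A\cap A'}=j$. Writing $c\coloneqq\braket{\sigma|\sigma'}$, each of them contributes the Haar average
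\[
c^j\,\Ex_\psi\Big[\braket{\psi|\sigma}^r\braket{\psi|\sigma'}^{r-j}\braket{\sigma|\psi}^{r-j}\braket{\sigma'|\psi}^r\Big].
\]

Evaluate this with \eqref{eq:haar}, for $s=2r-j$. A permutation that matches $i$ of the bras $\bra\sigma$ with kets $\ket{\sigma'}$ must match $i+j$ of the bras $\bra{\sigma'}$ with kets $\ket\sigma$. It then has $r-j-i$ matches of each of the two remaining types. The number of such permutations is
\[
\frac{r!^2\,(r-j)!^2}{i!\,(i+j)!\,(r-j-i)!^2}.
\]
Including the prefactor $c^j$, each contributes $c^{i+j}\,\overline c^{\,i+j}/d^{(2r-j)}=\theta^{i+j}/d^{(2r-j)}$. Collecting terms by $h=i+j$ gives
\[
\tr(\tau B_{\sigma,r}B_{\sigma',r})=\sum_{h=0}^r\binom rh^2\theta^h\sum_{j=0}^h\binom hj\gamma_{2r-j}.
\]

The factors in $\gamma_s=\prod_{i<s}\frac{t-i}{d+i}$ decrease with $i$. So $\gamma_{2r-j}\le\gamma_r\gamma_{r-j}\le\gamma_r^2\big(\frac{d+r}{t-r}\big)^j$. By the binomial theorem, the inner sum is at most $\gamma_r^2\big(\frac{d+t}{t-r}\big)^h$.
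\end{proof}

\begin{proposition}\label{prop:lower}
Let $r_0$ be a positive integer with $2r_0\le t\le d$, and suppose $z\coloneqq4r_0^2\,2^{r_0/2}/t\le\frac12$. Then
\[
\TD(\rho,\tau)\le\Pr[\Bin(t,1/k)>r_0]+\frac{t(r_0+1)}d+\sqrt z.
\]
\end{proposition}
\begin{proof}
Fix $r\le r_0$ and let $\omega_r\coloneqq\Ex_\sigma\omega_{\sigma,r}$. Both $\omega_r$ and $\tau$ are supported on the symmetric subspace, and $\frac{d+t}{t-r}\le\frac{4d}t$. By Cauchy--Schwarz, Lemma~\ref{lem:second}, and Fact~\ref{fact:frame},
\begin{align*}
\norm{\omega_r-\tau}_1^2&\le D\tr\big((\omega_r-\tau)^2\big)=D\tr(\omega_r^2)-1\\
&\le\sum_{h=1}^r\binom rh^2\Big(\frac4t\Big)^h2^{h(h-1)/2}\le\sum_{h\ge1}z^h\le2z.
\end{align*}
So $\TD(\omega_r,\tau)\le\sqrt z$. Combine this with Claim~\ref{claim:clone}, and apply convexity of the trace distance to \eqref{eq:mixture}.
\end{proof}

\subsection{Locating the Threshold}

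\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
Let $C$ be large in terms of $\delta$, and let $k$ be large in terms of $C$.

For the upper bound, use Proposition~\ref{prop:upper} with $t=\lceil2k\log k+Ck\sqrt{\log k}\rceil$. Then $r=2\log k+O(\log\log k)$, so $2r+1\le\frac45n+O(\log n)\le n$. The binomial variable has variance at most $3\log k$, and its mean exceeds $r$ by at least $\frac C2\sqrt{\log k}$. By Chebyshev's inequality, the error is at most $24/C^2+o(1)\le\delta$.

For the lower bound, use Proposition~\ref{prop:lower} with
\[
t=\lfloor2k\log k-Ck\sqrt{\log k}\rfloor,\qquad r_0=\lfloor2\log k-6\log\log k\rfloor.
\]
Then $t\ge k$, so $z\le16/\log k$. Also $t(r_0+1)/d=o(1)$, because $d\ge k^5$. The binomial variable has variance at most $2\log k$, and its mean is below $r_0$ by at least $\frac C2\sqrt{\log k}$. Thus $\TD(\rho,\tau)\le8/C^2+o(1)<1-2\delta$. A distinguisher with error $\delta$ using at most $t$ copies would force $\TD(\rho,\tau)\ge1-2\delta$.
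\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
For the upper bound, take $t=\lceil Ck\log k\rceil$ in Proposition~\ref{prop:upper}, with $C$ a large absolute constant. As before, $2r+1\le n$. For all $k\ge2$ we have $r\le t/(2k)$, so a Chernoff bound gives $\Pr[\Bin(t,1/k)<r]\le\exp(-\frac C8\log k)$. The error is therefore at most $\eps\coloneqq\frac1{16\sqrt k}$.

Apply Lemma~\ref{lem:majority}. Its first term is $(2\sqrt k)^{-R/2}$, which is at most $\delta/2$ for some odd $R=O(1+\log(1/\delta)/\log k)$. Its second term is $2\exp(-\Omega(2^{3n/5}/n))\le\delta/2$. The total is $Rt=O(k\log(k/\delta))$ copies and $Rnk^{O(\log k)}$ time.

For the lower bound, part (a) with error $\frac13$ gives $\Omega(k\log k)$ for large $k$. For bounded $k$ this holds because at least one copy is needed. It remains to prove a bound of $\Omega(k\log(1/\delta))$ for $\delta<\frac14$. Suppose $t$ copies suffice. Since $k\log(1/\delta)\le d$, we may assume $t<d$. Let $\nu\coloneqq\Ex_\sigma\nu_{\sigma,0}$. By \eqref{eq:mixture} and a comparison of dimensions,
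\[
\rho\succeq(1-1/k)^t\,\nu\succeq4^{-t/k}\,\nu,\qquad\tau\succeq\frac{d-1}{d+t-1}\,\nu\succeq\frac12\,\nu.
\]
The probabilities of accepting and rejecting $\nu$ sum to $1$, so $2\delta\ge\min\{4^{-t/k},\frac12\}$. As $\delta<\frac14$, we get $t\ge\frac k2\log\frac1{2\delta}\ge\frac k4\log\frac1\delta$.
\end{proof}

\section{Open Problems}

Our polynomial-time algorithms use about $k^2$ copies, while about $2k\log k$ suffice in quasipolynomial time. In terms of the $t/k$ planted registers among $t$, these are $\sqrt t$ and $2\log t$. The same two scales appear for planted clique, where no polynomial-time algorithm is known for cliques of size $o(\sqrt t)$. We do not have a reduction showing that this barrier applies here.

\begin{question}
Is there a $k$-distinguisher that runs in time $\poly(n,k)$ and uses $O(k^{2-c})$ copies for some $c>0$? Would one yield a quantum algorithm for planted cliques of size $o(\sqrt t)$?
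\end{question}

It also remains to understand other access models. Our savings come from keeping many copies coherent, and our lower bound does not cover algorithms that can invert the preparation of the state.

\begin{question}
How many copies are needed if at most two can be measured together? How many queries are needed given a state preparation unitary and its inverse?
\end{question}

\appendix
\section{Removing the Logarithm from the Sample Complexity}\label{app:log}

The statistic estimated in \cite{GIKL23} equals
\[
\eta\coloneqq2^{-n}\sum_xa_\psi(x)^6=\Ex_{x\sim p_\psi}[a_\psi(x)^4],
\]
and $\eta\ge k^{-6}$ when the stabilizer fidelity is at least $\frac1k$ \cite[Section 3]{GIKL23}. It is the expectation on $\ket\psi^{\otimes6}$ of the observable $U\coloneqq2^{-n}\sum_xW_x^{\otimes6}$ from \cite{GNW21}. This observable is a tensor product of $n$ copies of the Hermitian unitary $\frac12(I+X^{\otimes6}+Y^{\otimes6}+Z^{\otimes6})$, so it can be applied with $O(n)$ gates. We show that $\eta$ can be detected with far fewer copies than independent trials require.

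Take six pools of $t$ registers, and let $\ket\Psi\coloneqq\ket\psi^{\otimes6t}$. For $\mathbf i\in[t]^6$, let $U_{\mathbf i}$ be $U$ acting on the selected register of each pool. Put $H\coloneqq t^{-6}\sum_{\mathbf i}U_{\mathbf i}$, so that $\braket{\Psi|H|\Psi}=\eta$.

\begin{lemma}\label{lem:variance}
For every pure state, $\braket{\Psi|H^2|\Psi}\le(\eta^{1/3}+1/t)^6$.
\end{lemma}
\begin{proof}
Write $a=a_\psi$. If $\mathbf i$ and $\mathbf i'$ agree in exactly $j$ coordinates, then $\braket{\Psi|U_{\mathbf i}U_{\mathbf i'}|\Psi}$ equals
\[
\zeta_j\coloneqq4^{-n}\sum_{x,y}a(x)^{6-j}a(y)^{6-j}\braket{\psi|W_xW_y|\psi}^j.
\]
Here $\abs{\braket{\psi|W_xW_y|\psi}}=\abs{a(x+y)}$. We have $\zeta_0=\eta^2$, and $\zeta_6=1$ because $U^2=I$. For $2\le s\le6$, Jensen's inequality gives
\[
m_s\coloneqq2^{-n}\sum_x\abs{a(x)}^s=\Ex_{x\sim p_\psi}\abs{a(x)}^{s-2}\le\eta^{(s-2)/4}.
\]
Young's convolution inequality, for counting measure, states that
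\[
\sum_{x,y}\abs{f_1(x)f_2(y)f_3(x+y)}\le\norm{f_1}_{e_1}\norm{f_2}_{e_2}\norm{f_3}_{e_3}
\]
whenever $e_1,e_2,e_3\ge1$ and their reciprocals sum to $2$. For $1\le j\le4$, take $s=6-j/2$ and exponents $(\frac s{6-j},\frac s{6-j},\frac sj)$. This gives $\abs{\zeta_j}\le m_s^2\le\eta^{2-j/4}$. For $j=5$, the exponents $(2,2,1)$ give $\abs{\zeta_5}\le m_2m_5\le\eta^{3/4}$.

Since $\eta\le1$, we conclude that $\abs{\zeta_j}\le\eta^{(6-j)/3}$ for all $j$. At most a $\binom6jt^{-j}$ fraction of the pairs $(\mathbf i,\mathbf i')$ agree in exactly $j$ coordinates. Summing over $j$ proves the lemma.
\end{proof}

\begin{theorem}
Let $n$ be sufficiently large, $2\le k\le2^{n/7}$, and $2^{-2^{n/2}}\le\delta\le\frac13$. There is a $k$-distinguisher with error $\delta$ that uses $O(k^2\log(1/\delta))$ copies and $O(nk^8\log(1/\delta))$ time.
\end{theorem}
\begin{proof}
Let $t$ be the smallest power of two that is at least $Ck^2$, for a large absolute constant $C$. Prepare a uniform superposition over $\mathbf i$, apply $U_{\mathbf i}$, and accept if the index register is still in the uniform superposition. This verifier has acceptance operator $H^2$. It has $O(nt)$ gates, if we fetch the selected registers as in Theorem~\ref{thm:fast} and return them afterwards. Apply Lemma~\ref{lem:threshold} with threshold $k^{-12}/4$ and $\eps=\frac1{32}$. Then $L=O(k^6)$, and the time is $O(nk^8)$.

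Suppose the stabilizer fidelity is at least $\frac1k$, so that $\eta\ge k^{-6}$. An eigenvalue of $H$ whose square is below the threshold differs from $\eta$ by at least $\eta/2$. By Lemma~\ref{lem:variance} and Chebyshev's inequality, the weight of $\ket\Psi$ on such eigenvalues is at most $4((1+1/C)^6-1)\le\frac1{32}$. So the rejection probability is at most $\frac1{16}$.

Suppose instead that $\ket\psi$ is Haar-random. By \eqref{eq:flat}, except with probability $\frac1{32}$, we have $\abs{a_\psi(x)}\le2^{-n/4}$ for all $x\ne0$. Then $\eta\le2^{1-n}\le t^{-3}$, since $t=O(2^{2n/7})$ and $n$ is large. By Lemma~\ref{lem:variance}, such a state is accepted with probability at most $L^2(2/t)^6=O(C^{-6})\le\frac1{32}$.

The error is thus at most $\frac1{16}$. Lemma~\ref{lem:majority} reduces it to $\delta$ with $O(\log(1/\delta))$ runs, as in the proof of Theorem~\ref{thm:fast}.
\end{proof}

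\end{document}
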